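\documentclass[twoside,romanappendices,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ent}{\mathcal{S}}
\newcommand{\kl}{\mathcal{H}}
\newcommand{\capt}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Price of Universality in Sparse Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dictionary may be required to provide a sparse approximation to \emph{every} vector, or only to a random vector with high probability. Mulayoff and Michaeli associated a minimal overcompleteness with each requirement, and obtained the same lower bound for both. In vector quantization, the two analogous thresholds coincide. We prove that in sparse representation they never do. For every sparsity factor and every precision, over both $\R$ and $\C$, the worst-case threshold exceeds the average-case one by an amount that does not vanish with the dimension. In fact, any exponential decay of the failure probability already requires extra overcompleteness. The proof makes no assumption on the dictionary and does not use the value of either threshold. We also study the point at which universality starts to require redundancy. With $\lceil\sqrt d\rceil$ extra atoms, every vector in $\R^d$ can be represented with relative error $\varepsilon$ while saving a fraction of about $\varepsilon^{2/3}$ of the coefficients. This order is optimal, whereas an orthonormal basis saves only $\varepsilon^2$. In $\C^d$, the optimal fraction lies between $\varepsilon-\varepsilon^2/3$ and $\varepsilon$, and the price of universality at unit overcompleteness is at least $3$~dB in the high precision limit.
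\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ignal} representations are often designed for white Gaussian noise, on the grounds that no source of the same power is harder to describe. In vector quantization, this practice has a strong justification. The entire sphere can be covered at the rate needed to cover most of it \cite{rogers,wyner}, so a codebook that is asymptotically optimal for noise can be chosen to serve all signals. Similarly, a random Gaussian codebook attains its design distortion on every ergodic source of the same power \cite{lapidoth}.

This paper asks whether sparse representation has the same property. Mulayoff and Michaeli \cite{mm} considered dictionaries of $n$ atoms in $\R^d$, from which $k=sd$ atoms are used to approximate a signal up to a relative error $\varepsilon$. They introduced two thresholds for the overcompleteness $n/d$. The first, $o^\dagger$, is needed for representing all signals. The second, $o^*$, is needed for representing a random signal with probability tending to one. They showed that both behave like $(1/\varepsilon)^{1/s-1}$ up to polynomial factors in $1/s$, when $1/s$ is an integer. Their lower bounds on the two thresholds are identical, and their analysis leaves open whether the obvious inequality $o^*\le o^\dagger$ becomes an equality in high dimensions, once $o^*\ge1$.

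Results in neighboring regimes point towards equality. For dictionaries of exponential size, Jeong and Kim \cite{jk} matched an average-case converse by a scheme that works for all signals. Sparse regression codes, whose dictionaries have polynomial size, attain the Gaussian rate-distortion function together with the optimal excess-distortion exponent \cite{vt}. In both settings, however, $n/d$ tends to infinity. At bounded overcompleteness, the general converse bounds of \cite{mm,at} add up the volumes covered by the individual subspaces, and thus treat the two requirements alike. The statistical mechanics analysis in \cite{nook} concerns the typical error of one random ensemble. None of these tools determines $o^*$ or $o^\dagger$ for an overcomplete optimum, so the two cannot be compared by computing them.

Here we show that $o^*<o^\dagger$ for all $s$ and $\varepsilon$. Our approach is to convert an arbitrary universal dictionary into one of strictly smaller overcompleteness that still succeeds on average. The conversion only needs an exponentially small failure probability. Hence the gap is not caused by a few exceptional signals: a dictionary that is asymptotically optimal on average must fail on a part of the sphere which is not exponentially small.

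The general gap that we obtain is numerically tiny. We therefore also study the case of overcompleteness tending to one, where more precise statements are possible. It was shown in \cite{mm} that $o^\dagger=1$ when $1-s<\varepsilon^2$. We show that this remains true far beyond that range, and determine the order of the true boundary. For complex signals, the setting of \cite{at}, we also determine its leading constant, and find that the gap is substantial. The converse uses the polynomial approach to the complex plank theorem \cite{ball,om,gkp} in place of a volume estimate.

We state the results in Section~\ref{sec:main} and prove them in Section~\ref{sec:der}. Section~\ref{sec:num} evaluates the bounds at several precisions. The proofs of the lemmas are collected in the appendices.

\section{Main Results}\label{sec:main}
Let $\F$ be $\R$ or $\C$. We fix a sparsity factor $s\in(0,1)$ and a precision $\varepsilon\in(0,1)$, and write
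\[
k=\lfloor sd\rfloor,\qquad \rho=1-\varepsilon^2 .
\]
Throughout, $g$ is a standard Gaussian vector in $\F^d$, with $\E|g_i|^2=1$. Logarithms are natural, and the letter $o$ always denotes overcompleteness.

\begin{definition}[Error, universality and failure]
The error of a signal $x\ne0$ over $\Phi\in\F^{d\times n}$ is
\[
\epsilon(x,\Phi)=\min_{\norm{\alpha}_0\le k}\frac{\norm{x-\Phi\alpha}}{\norm{x}}.
\]
The dictionary is \emph{universal} if $\epsilon(x,\Phi)\le\varepsilon$ for all $x\neq0$. Its \emph{failure probability} is $\Prob(\epsilon(g,\Phi)>\varepsilon)$.
\end{definition}

\begin{definition}[Overcompleteness thresholds]
Let $o^\dagger(d)$ be the least value of $n/d$ for a universal dictionary in $\F^d$, and let $o^\dagger=\inf_d o^\dagger(d)$. Let $o^*$ be the infimum of all $o$ for which there are dictionaries with $n\le od$ whose failure probability tends to $0$ as $d\to\infty$. For $\gamma>0$, let $o_\gamma$ be the infimum of all $o$ such that, for infinitely many $d$, some dictionary with $n\le od$ has failure probability at most $e^{-\gamma d}$.
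\end{definition}

In \cite{mm}, $o^*$ is defined through the least favorable signal distribution. By \cite[Lemma~4]{mm} this can be taken to be Gaussian, so the definitions agree. A block-diagonal matrix with universal blocks is universal. Therefore $d\,o^\dagger(d)$ is subadditive, $o^\dagger=\lim_{d\to\infty}o^\dagger(d)$, and $o_\gamma\le o^\dagger$ for all $\gamma$. A universal dictionary must span $\F^d$, so $o^\dagger\ge1$.

\subsection{Worst case versus average case}
Our main result is that the two thresholds are always different.

\begin{theorem}[Strict gap]\label{thm:gap}
For $\F\in\{\R,\C\}$, all $s,\varepsilon\in(0,1)$ and every dimension $d$,
\begin{equation}
o^\dagger(d)\ \ge\ o^*+c_1(s,\varepsilon),
\end{equation}
where $c_1(s,\varepsilon)=(1-\varepsilon^2)^6\exp\{-C/(s\varepsilon^8)\}$ and $C$ is an absolute constant.
\end{theorem}

Theorem~\ref{thm:gap} follows by taking $\gamma=1$ in the next statement.

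\begin{theorem}[Price of an error exponent]\label{thm:exp}
For $\F\in\{\R,\C\}$, all $s,\varepsilon\in(0,1)$ and all $\gamma\in(0,1]$,
\begin{equation}\label{eq:exp}
c_1(s,\varepsilon)\,\frac{\gamma}{\log(e/\gamma)}\ \le\ o_\gamma-o^*\ \le\ c_2(s,\varepsilon)\sqrt{\gamma},
\end{equation}
where $c_2(s,\varepsilon)=(9/\varepsilon)(5/\varepsilon)^{2\lceil2/s\rceil}$.
\end{theorem}

Thus, the best failure exponent is positive above $o^*$, but tends to zero as the overcompleteness decreases to $o^*$. When a sphere is covered by caps, the corresponding exponent jumps from zero to infinity at the threshold.

Let us explain the source of the gap. A universal dictionary can be used twice. We may first remove from $g$ its projection onto a small, well chosen set of atoms, and then apply the worst-case guarantee to the residual, which is no longer Gaussian. In an orthonormal basis, the best $\delta d$ atoms capture a fraction of order $\delta\log(1/\delta)$ of the energy. For small $\delta$, this outweighs the cost of using $\delta d$ more coefficients.

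The difficulty is that optimal dictionaries are not known to be well conditioned, and without conditioning this argument fails. For example, split the coordinates into two halves, and in each half take $d/2$ atoms $(1,t,t^2,\dots)$ with distinct nodes $t$ very close to $0$. Any $j$ atoms from one half nearly span the first $j$ coordinates of that half. At $s=1/2$, the worst-case and typical errors of this dictionary are both about $1/\sqrt2$. So the gap does not hold for each dictionary separately, and the proof must be able to change the dictionary. We show that whenever the two-stage scheme does not help, either a proportion of the atoms can be deleted, or a subspace of proportional dimension is represented almost for free.

\subsection{Unit overcompleteness}
We next ask how many coefficients can be saved, for all signals, when $n/d\to1$.

\begin{theorem}[Worst-case upper bound]\label{thm:con}
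Let $\mu=\varepsilon^{2/3}-\varepsilon^2/5$ if $\F=\R$, and $\mu=\varepsilon-\varepsilon^2/3$ if $\F=\C$. For every $d$, there is a dictionary of at most $d+\lceil\sqrt d\rceil$ atoms, with entries in $\{0,1\}$, over which every signal is approximated with relative error at most $\varepsilon$ using at most $(1-\mu)d+2\lceil\sqrt d\rceil$ atoms.
\end{theorem}

The dictionary consists of the standard basis and the indicators of disjoint blocks of coordinates. It does not depend on $\varepsilon$.

\begin{theorem}[Worst-case lower bound]\label{thm:low}
If $\Phi\in\C^{d\times n}$ is universal and $o=n/d$, then for every $\lambda>0$,
\begin{equation}\label{eq:low}
(1-\varepsilon^2)\left(\frac1\lambda-\frac{o}{e^\lambda-1}\right)\le s-\frac{s^2}{2o}.
\end{equation}
\end{theorem}

Let $\mu^\dagger(\varepsilon)$ be the supremum of $1-s$ over all $s$ for which $o^\dagger=1$.

\begin{corollary}[Onset of redundancy]\label{cor:onset}
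For every $\varepsilon\in(0,1)$,
\begin{align}
\varepsilon^{2/3}-\varepsilon^2/5&\le\mu^\dagger(\varepsilon)\le e\,\varepsilon^{2/3} &&(\F=\R),\label{eq:onR}\\
\varepsilon-\varepsilon^2/3&\le\mu^\dagger(\varepsilon)\le\varepsilon &&(\F=\C).\label{eq:onC}
\end{align}
\end{corollary}

By \eqref{eq:onC}, the worst-case squared error of complex dictionaries with $n/d\to1$ is asymptotically at least $(1-s)^2$. On the other hand, the squared moduli of the entries of $g$ are independent exponential variables, so keeping the largest $sd$ entries leaves a squared relative error tending to $1-s+s\log s$. The ratio of these two quantities tends to $2$ as $s\to1$, which is a loss of $3$~dB.

\section{Derivations}\label{sec:der}
For a set $S$ of atoms, let $\psi_S$ be their span, $P_S$ the orthogonal projection onto it, and $P_S^\perp=I-P_S$. The mean energy captured by $t$ atoms is
\[
\capt_t(\Phi)=\E\max_{|S|\le t}\norm{P_Sg}^2 .
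\]
It is at most the rank of $\Phi$. If the failure probability tends to zero then $\liminf\capt_k(\Phi)/d\ge\rho$, and in particular $o^*\ge\rho$.

A \emph{$p$-random subset} of $[m]=\{1,\dots,m\}$ contains each element independently with probability $p$. We denote Shannon entropy by $H$. As in \cite{mm}, $\ent(q)$ is the binary entropy and $\kl(q,p)$ is the binary relative entropy. They satisfy
\begin{equation}\label{eq:elem}
\ent(q)\le q\log\frac eq\le2\sqrt q,\qquad \kl(q,p)\ge q\log\frac q{ep}.
\end{equation}
We use two standard Gaussian estimates \cite{blm}, valid over both fields. If $F$ is real valued and $1$-Lipschitz, and $Q$ is an orthogonal projection, then
\begin{equation}\label{eq:gauss}
\E e^{t(F(g)-\E F(g))}\le e^{t^2/2}\quad(t\in\R),\qquad
\E e^{\norm{Qg}^2/4}\le2^{\operatorname{rank}(Q)/2}.
\end{equation}
The first implies that the variance of $F(g)$ is at most $1$.

We also need an auxiliary dictionary. Let $b=\lceil2/s\rceil$, and let $\Phi_0$ be an $(\varepsilon/2)$-net of the unit sphere of $\F^b$ with at most $N_0=(5/\varepsilon)^{2b}$ points. Every vector in $\F^b$ is approximated by a multiple of one atom of $\Phi_0$ with relative error at most $\varepsilon/2$. Time sharing with $\Phi_0$ turns any finite dictionary into a bound on $o^*$ (see Appendix~\ref{app:share}).

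\begin{lemma}[Time sharing]\label{lem:share}
Let $\Phi\in\F^{d\times n}$, and let $\bar d\ge d$ and $t,u\ge0$ be real numbers such that $t\le(s+u)\bar d$ and $\capt_t(\Phi)\ge(\rho-u)\bar d$. Then
\[
o^*\le n/\bar d+c_0u,\qquad c_0=2N_0/(s\varepsilon^2).
\]
\end{lemma}

\subsection{Lower bound on the gap}\label{sec:gap}
We prove the left inequality in \eqref{eq:exp}, and with it Theorem~\ref{thm:gap}. Define the constants
\begin{equation}\label{eq:const}
K=\frac8{s\varepsilon^2},\quad
\eta=\frac{\varepsilon^2}{12},\quad
L=\exp\Big\{1+\frac{2^{20}K}{\eta^3}\Big\},\quad
p_1=\frac1{4L}\Big(\frac{\eta\rho}{24c_0L}\Big)^4,\quad
p=\frac{p_1\gamma}{\log(e/\gamma)}.
\end{equation}
By \eqref{eq:elem}, they satisfy
\begin{equation}\label{eq:p}
Lp\le\frac14,\qquad
6c_0\sqrt{\ent(Lp)}\le\frac{\eta\rho}{4L},\qquad
\ent(4p)+4p\le\gamma .
\end{equation}
For the last inequality, note that its left side is at most $4p\log(2/p)\le4p_1\log(2/p_1)\gamma$.

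Consider dictionaries $\Phi\in\F^{d\times n}$ with failure probability at most $e^{-\gamma d}$, along a sequence $d\to\infty$. Below, $d$ is large, and the constants in $O(\cdot)$ depend only on $s,\varepsilon,\gamma$. We will show that
\begin{equation}\label{eq:goal}
\frac nd\ge o^*+\frac{\rho^2\varepsilon^2p}{16}-O(1/d).
\end{equation}
This suffices, since $\log L$ and $\log c_0$ are at most an absolute constant times $1/(s\varepsilon^8)$, so that $\rho^2\varepsilon^2p_1/16\ge c_1(s,\varepsilon)$ for a suitable $C$.

The rank of $\Phi$ is at least $\capt_k(\Phi)\ge\rho d-O(1)$. We may therefore assume that its first $m=\lfloor\rho d/2\rfloor$ atoms are linearly independent. Put $j=pm$. For $T\subseteq[m]$, define the attenuated signal
\[
g_T=P_T^\perp g+\tfrac1{\sqrt2}P_Tg .
\]
The density of $g_T$ is at most $2^{|T|}$ times that of $g$, and there are at most $e^{m\ent(4p)}$ sets with $|T|\le4j$. By \eqref{eq:p} and $m\le d/2$, outside an event of probability $e^{-\gamma d/2}$ we have
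\begin{equation}\label{eq:good}
\epsilon(g_T,\Phi)\le\varepsilon\quad\text{for all }T\subseteq[m]\text{ with }|T|\le4j .
\end{equation}
On the exceptional event we bound a residual by the norm of the signal. By the Cauchy--Schwarz inequality, this contributes $O(1)$ to the expectations below.

The argument splits according to the size of
\[
M(x)=\max_{T\subseteq[m],\ |T|\le4j}\norm{P_Tx}.
\]

\subsubsection*{Case 1 (a few atoms capture much energy)}
Suppose that $\E M(g)^2>Kj$. Let $T$ attain the maximum in $M(g)$, and let $S$ be an optimal support for $g_T$. Since $g-g_T\in\psi_T$, \eqref{eq:good} gives
\[
\norm{P_{S\cup T}^\perp g}^2\le\varepsilon^2\norm{g_T}^2=\varepsilon^2\big(\norm g^2-\tfrac12M(g)^2\big).
\]
Hence $\capt_{k+4j}(\Phi)\ge\rho d+4j/s-O(1)\ge\rho(d+4j/s)$. Lemma~\ref{lem:share}, with $u=0$ and $\bar d=d+4j/s$, yields
\[
n\ge o^*(d+4j/s).
\]
As $o^*\ge\rho$ and $j=p\rho d/2-O(1)$, this implies \eqref{eq:goal}.

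\medskip
From now on, we assume that $\E M(g)^2\le Kj$. This is a strong form of degeneracy. The next lemma, proved in Appendix~\ref{app:absorb}, shows that it forces the span of a small random set of atoms to lie almost inside the span of a larger, \emph{independent} set.

\begin{lemma}[Absorption]\label{lem:absorb}
Suppose that $\E M(g)^2\le Kj$. Let $A$ be a $p$-random subset of $[m]$, and let $B$ be an independent $Lp$-random subset. Then, for large $d$,
\[
\E\tr(P_AP_B^\perp)\le\eta j .
\]
\end{lemma}

By Markov's inequality and the concentration of $|A|$, we can fix a \emph{deterministic} set $A$ such that, for an $Lp$-random $B$,
\begin{equation}\label{eq:A}
j/2\le|A|\le2j,\qquad \E\tr(P_AP_B^\perp)\le2\eta j .
\end{equation}
Let $S$ be an optimal support for $g_A$, with ties broken in a fixed order. We would like to replace $B$ by $S$ in \eqref{eq:A}, but we know nothing about the distribution of $S$. The following lemma, proved in Appendix~\ref{app:unused}, identifies the only obstruction.

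\begin{lemma}[Unused atoms]\label{lem:unused}
Let $S$ be any random set of atoms and let $q\in(0,1/2]$. On an extension of the probability space, there are a $q$-random set $B\subseteq[m]$ and a random set $D\subseteq[m]\setminus S$ such that
\[
\E|B\setminus S|=q\,\E|D|,\qquad H(D)\le2m\,\ent(q).
\]
\end{lemma}

We apply the lemma with $q=Lp$.

\subsubsection*{Case 2 (a subspace is represented almost for free)}
Suppose that $\E|D|\le\eta m/L$, so that $\E|B\setminus S|\le\eta j$. The matrix $P_{S\cup B}-P_S$ is a projection of rank at most $|B\setminus S|$, and $P^\perp_{S\cup B}\preceq P_B^\perp$. Therefore
\begin{equation}\label{eq:free}
\E\tr(P_AP_S^\perp)\le\E\tr(P_AP_B^\perp)+\E|B\setminus S|\le3\eta j=\varepsilon^2j/4 .
\end{equation}
Let $g'$ be a standard Gaussian vector independent of everything so far. Then $\tilde g=g_A+P_Ag'/\sqrt2$ is standard Gaussian. We represent it on the support $S$ that was chosen for $g_A$. The cross term has mean zero, so \eqref{eq:good}, \eqref{eq:A} and \eqref{eq:free} give
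\begin{align*}
\E\norm{P_S^\perp\tilde g}^2
&=\E\norm{P_S^\perp g_A}^2+\tfrac12\E\tr(P_AP_S^\perp)\\
&\le\varepsilon^2\big(d-\tfrac12|A|\big)+\varepsilon^2j/8+O(1)\\
&\le\varepsilon^2d-\varepsilon^2j/8+O(1).
\end{align*}
Thus $\capt_k(\Phi)\ge\rho(d+\varepsilon^2j/8)$ for large $d$. Lemma~\ref{lem:share} with $u=0$ gives $n\ge o^*(d+\varepsilon^2j/8)$, which implies \eqref{eq:goal}.

\subsubsection*{Case 3 (many atoms can be deleted)}
Finally, suppose that $\E|D|>\eta m/L$. For a fixed $\Delta\subseteq[m]$, let $\Phi_\Delta$ be the dictionary obtained by deleting the atoms in $\Delta$. Let $F_\Delta(x)$ be the distance from $x$ to the nearest span of at most $k$ atoms of $\Phi_\Delta$, and let $f_\Delta=\E F_\Delta(g)\le\sqrt d$. The function $F_\Delta$ is $1$-Lipschitz. Hence
\[
\capt_k(\Phi_\Delta)\ge d-f_\Delta^2-1\ge\rho d-2\sqrt d\,(f_\Delta-\varepsilon\sqrt d)_+-1 .
\]
Lemma~\ref{lem:share} with $\bar d=d$ shows that, for every $\Delta$,
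\begin{equation}\label{eq:del}
o^*\le\frac{n-|\Delta|}d+\frac{2c_0}{\sqrt d}(f_\Delta-\varepsilon\sqrt d)_++\frac{c_0}d .
\end{equation}

We will average \eqref{eq:del} over the law $\pi$ of $D$. Since $S$ avoids $D$, on the event \eqref{eq:good} we have $F_D(g)\le\varepsilon\norm g+\norm{P_Ag}$. Consequently,
\begin{equation}\label{eq:del1}
\E(F_D(g)-\varepsilon\sqrt d)_+\le\sqrt{2j}+O(1)\le\sqrt{pd}+O(1).
\end{equation}
Although $D$ depends on $g$, its entropy is too small to bias $F_D(g)$ by much. We use the selection bias argument of \cite{rz}. Put $X_\Delta=(f_\Delta-F_\Delta(g))_+$. By \eqref{eq:gauss}, $\E e^{tX_\Delta}\le2e^{t^2/2}$ for $t>0$. Taking expectations in the pointwise inequality
\[
tX_D+\log\pi(D)\le\log\sum_\Delta\pi(\Delta)e^{tX_\Delta}
\]
and applying Jensen's inequality gives $t\,\E X_D\le H(D)+\log2+t^2/2$. Optimizing over $t$, we get
\begin{equation}\label{eq:del2}
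\E X_D\le\sqrt{2H(D)+2\log2}\le\sqrt{2d\,\ent(Lp)}+O(1).
\end{equation}
Since $p\le\ent(Lp)$, adding \eqref{eq:del1} and \eqref{eq:del2} yields $\E(f_D-\varepsilon\sqrt d)_+\le3\sqrt{d\,\ent(Lp)}$ for large $d$. Averaging \eqref{eq:del} and using \eqref{eq:p}, we obtain
\[
o^*\le\frac nd-\frac{\eta\rho}{2L}+\frac{\eta\rho}{4L}+O(1/d).
\]
As $\eta\rho/(4L)\ge\eta\rho p=\varepsilon^2\rho p/12$, this implies \eqref{eq:goal} in the last case as well. \hfill\IEEEQED

\subsection{Upper bound on the gap}
We turn to the right inequality in \eqref{eq:exp}. Let $w=9\sqrt\gamma/\varepsilon$. If $w\ge1$, block-diagonal copies of $\Phi_0$ are universal and give $o_\gamma\le N_0\le wN_0$.

Otherwise, fix $o>o^*$. Cover $wd+O(1)$ coordinates by copies of $\Phi_0$, using one atom from each. On the remaining coordinates, use a dictionary of overcompleteness at most $o$ whose failure probability tends to zero. The resulting $\Phi$ uses at most $k$ atoms for large $d$, and its mean squared error per coordinate is asymptotically at most $\varepsilon^2(1-3w/4)$. Therefore, the $2$-Lipschitz function
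\[
\min_{|S|\le k}\norm{P_S^\perp g}-\varepsilon\norm g
\]
has mean at most $-w\varepsilon\sqrt d/3$ for large $d$. By \eqref{eq:gauss}, it is positive with probability at most $e^{-w^2\varepsilon^2d/72}\le e^{-\gamma d}$. Letting $o\downarrow o^*$ gives $o_\gamma\le o^*+wN_0$, and Theorem~\ref{thm:exp} follows. \hfill\IEEEQED

\subsection{Worst-case upper bound}
We now prove Theorem~\ref{thm:con}. Partition the coordinates into at most $\lceil\sqrt d\rceil$ blocks of size at most $\lceil\sqrt d\rceil$, and add the indicator of each block to the standard basis. The extra atom lets us shift a block before thresholding it. An all-ones vector plays a similar role for $\pm1$ vectors in \cite{rrt}, and our choice of the shift is a form of subtractive dither \cite{ziv}.

Fix $x$. For a block $J$ and $0\le t\le|J|$, the squared error
\[
e_J(t)=\min_{c\in\F}\ \min_{T\subseteq J,\,|T|=t}\ \sum_{i\in T}|x_i-c|^2
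\]
can be achieved on $J$ with $|J|-t+1$ atoms.

Let $\beta=\dim_\R\F$ and $\omega_r(z)=(r^2-|z|^2)_+$ for $z\in\F$. The integral of $\omega_r$ is proportional to $r^{\beta+2}$. The probability density proportional to $\omega_r$ has mean zero and second moment $\beta r^2/(\beta+4)$. Given $\lambda=r^2>0$, put $R=r\varepsilon^{-2/(\beta+2)}$, and let $c$ and $v$ have densities proportional to $\omega_R$ and $\omega_r$. By the symmetry of convolution, every $z\in\F$ satisfies
\[
\E\,\omega_r(z-c)=\varepsilon^2\,\E\,\omega_R(z-v)
\ge\varepsilon^2\Big(R^2-|z|^2-\frac{\beta r^2}{\beta+4}\Big)=\mu\lambda-\varepsilon^2|z|^2 .
\]
Summing over a block gives
\begin{equation}\label{eq:lag}
\min_t\{e_J(t)-\lambda t\}=-\max_c\sum_{i\in J}\omega_r(x_i-c)\le\varepsilon^2\norm{x_J}^2-\lambda\mu|J| .
\end{equation}
The resulting inequality also holds for $\lambda=0$.

Consider the linear program that chooses a distribution for $t_J$ in each block, so as to minimize $\sum_J\E e_J(t_J)$ subject to $\sum_J\E t_J\ge\mu d$. By duality and \eqref{eq:lag}, its value is
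\[
\sup_{\lambda\ge0}\Big\{\lambda\mu d+\sum_J\min_t\{e_J(t)-\lambda t\}\Big\}\le\varepsilon^2\norm x^2 .
\]
Only one constraint couples the blocks, so an optimal vertex is randomized in at most one block. Setting $t_J=0$ in that block does not increase the error, and leaves $\sum_Jt_J\ge\mu d-\lceil\sqrt d\rceil$. The number of atoms used is then at most $(1-\mu)d+2\lceil\sqrt d\rceil$. \hfill\IEEEQED

\subsection{Worst-case lower bound}
To prove Theorem~\ref{thm:low}, we construct a polynomial that vanishes to high order on all sparse signals, and examine the point where it is largest. The following lemma is a version, with multiplicities, of an argument from \cite{om}, \cite[Lemma~3.1]{gkp} (see Appendix~\ref{app:max}).

\begin{lemma}[Maximizers of polynomials]\label{lem:max}
Let $Q\ne0$ be a homogeneous polynomial of degree $\nu$ on $\C^d$, and let $x$ maximize $|Q|$ on the unit sphere. If $\zeta\mapsto Q(\zeta y+w)$ has degree at most $t$ for all $y\in\psi_S$ and $w\in\C^d$, then $\nu\norm{P_Sx}^2\le t$.
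\end{lemma}

Let $\Phi$ be universal, with atoms $\varphi_1,\dots,\varphi_n$, and let $r=n-d$. Replacing $\Phi$ by block-diagonal copies of itself, we may let $d\to\infty$ with $o$ fixed. For positive integers $q$ and $t$, define
\[
\mathcal A=\Big\{a\in\{0,\dots,q\}^n:\ \sum_{i\in S}a_i\le t\ \text{ whenever }|S|\le k\Big\}.
\]
The monomials with exponents outside $\mathcal A$ span an ideal $\mathcal I$ of $\C[y_1,\dots,y_n]$. Let $V=\C[y_1,\dots,y_n]/\mathcal I$. Its part of degree $\nu$ has dimension $h(\nu)=\#\{a\in\mathcal A:|a|=\nu\}$, where $|a|=\sum_ia_i$.

The substitution $y_i\mapsto\varphi_i$ maps the polynomial ring onto the symmetric algebra $\mathrm{Sym}(\C^d)$, and its kernel is generated by $r$ linear forms $\ell_1,\dots,\ell_r$. Writing $\bar{\mathcal I}$ for the image of $\mathcal I$, we thus have
\[
V/(\ell_1,\dots,\ell_r)V\cong\mathrm{Sym}(\C^d)/\bar{\mathcal I}.
\]
Let $\nu_0$ be the largest degree in which this quotient is nonzero. As in the theory of inverse systems \cite{ei}, take a nonzero linear functional $\Lambda$ on $\mathrm{Sym}^{\nu_0}(\C^d)$ that vanishes on $\bar{\mathcal I}$, and put $Q(x)=\Lambda(x^{\nu_0})$. Then $Q\neq0$, because the powers $x^{\nu_0}$ span $\mathrm{Sym}^{\nu_0}(\C^d)$. If $|S|\le k$ and $y\in\psi_S$, then $y^{t+1}\in\bar{\mathcal I}$, so $Q(\zeta y+w)$ has degree at most $t$ in $\zeta$. By universality, the maximizer $x$ of $|Q|$ satisfies $\norm{P_Sx}^2\ge\rho$ for some such $S$. Lemma~\ref{lem:max} gives
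\begin{equation}\label{eq:deg}
\rho\,\nu_0\le t .
\end{equation}

To bound $\nu_0$ from below, we use a growth estimate of Macaulay type \cite{mac} (see Appendix~\ref{app:growth}).

\begin{lemma}[Growth of dimensions]\label{lem:growth}
For every integer $i\ge0$,
\[
(i+1)\,h(\nu_0+i+1)\le(i+r)\,h(\nu_0+i).
\]
\end{lemma}

Fix $q$, $z\in(0,1)$ and $\theta\ge0$. By the lemma, $z^\nu h(\nu)$ is nonincreasing for $\nu\ge\nu_1:=\nu_0+\lceil rz/(1-z)\rceil$. Let $a_1,\dots,a_n$ be independent, with $\Prob(a_i=v)$ proportional to $z^v$ on $\{0,\dots,q\}$. Then $\Prob(a\in\mathcal A,\,|a|=\nu)$ is proportional to $z^\nu h(\nu)$, and hence
\begin{equation}\label{eq:mono}
\Prob(a\in\mathcal A)\le(nq+1)\,\Prob(|a|\le\nu_1).
\end{equation}
Choose $t=\lceil k\theta+n\E(a_1-\theta)_++n^{2/3}\rceil$. Since $\sum_{i\in S}a_i\le k\theta+\sum_{i=1}^n(a_i-\theta)_+$ for $|S|\le k$, the left side of \eqref{eq:mono} tends to one. Hoeffding's inequality then forces $\nu_1\ge n\E a_1-O(\sqrt{n\log n})$. Substituting in \eqref{eq:deg}, dividing by $d$ and letting $d\to\infty$, we get
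\[
\rho\Big(o\,\E a_1-\frac{(o-1)z}{1-z}\Big)\le s\theta+o\,\E(a_1-\theta)_+ .
\]

Now set $z=e^{-\lambda/q}$ and $\theta=q(1-s/o)$, divide by $q$, and let $q\to\infty$. The variable $a_1/q$ converges in law to a variable $U$ with density proportional to $e^{-\lambda u}$ on $[0,1]$, whose mean is $1/\lambda-1/(e^\lambda-1)$. So the left side tends to the left side of \eqref{eq:low}. As $U$ is stochastically smaller than a uniform variable, $\E(U-1+s/o)_+\le s^2/(2o^2)$. The limit of the right side is therefore at most $s-s^2/(2o)$, which proves Theorem~\ref{thm:low}. \hfill\IEEEQED

\subsection{Onset of redundancy}
The lower bounds in Corollary~\ref{cor:onset} follow from Theorem~\ref{thm:con}. For the upper bounds, suppose that $o^\dagger=1$.

Over $\C$, let $o\to1$ and then $\lambda\to0$ in \eqref{eq:low}. This gives $1-\varepsilon^2\le2s-s^2$, that is, $1-s\le\varepsilon$.

Over $\R$, we may assume that $\varepsilon^2<1-s$. By \cite[Theorem~3]{mm}, the success probability at overcompleteness $o$ tends to zero if $\frac12\kl(1-s,\varepsilon^2)>o\,\ent(s/o)$. Hence $\kl(1-s,\varepsilon^2)\le2\ent(s)=2\ent(1-s)$. By \eqref{eq:elem}, this implies $(1-s)^3\le e^3\varepsilon^2$. \hfill\IEEEQED

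\section{Numerical Values}\label{sec:num}
Table~\ref{tab} evaluates our formulas at three values of $\mathrm{SNR}=20\log_{10}(1/\varepsilon)$. Achievable fractions are rounded down and upper bounds are rounded up. At $20$~dB, a vanishing proportion of extra atoms raises the guaranteed saving for real signals from $1\%$ to $21\%$ of the coefficients. For complex signals at the same precision, the best universal saving is between $9.66\%$ and $10\%$, while an orthonormal basis already saves $13.8\%$ on a typical signal.

\begin{table}[h]
\centering
\caption{Fraction $1-s$ of coefficients that can be saved when $n/d\to1$}\label{tab}
\begin{tabular}{lccc}
\hline
 & 10 dB & 20 dB & 30 dB\\
\hline
All signals, orthonormal basis \cite{mm} & 0.100 & 0.0100 & 0.0010\\
All real signals, achievable \eqref{eq:onR} & 0.444 & 0.2134 & 0.0998\\
All complex signals, achievable \eqref{eq:onC} & 0.282 & 0.0966 & 0.0312\\
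All complex signals, upper bound \eqref{eq:onC} & 0.317 & 0.1000 & 0.0317\\
Typical complex signal, orthonormal basis & 0.412 & 0.1380 & 0.0443\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We showed that representing all signals always requires strictly more overcompleteness than representing most of them. Unlike a vector quantizer, a sparse dictionary cannot be asymptotically optimal for white noise and universal at the same time. At unit overcompleteness, we determined the optimal universal sparsity to leading order over $\C$, and up to a constant factor in $1-s$ over $\R$. Three quantitative questions remain open: the true size of the gap in Theorem~\ref{thm:gap}, the true dependence on $\gamma$ in Theorem~\ref{thm:exp}, and the leading constant in \eqref{eq:onR}.

\appendices

\section{Proof of Lemma \ref{lem:share}}\label{app:share}
If $2u/(s\varepsilon^2)\ge1$, copies of $\Phi_0$ give $o^*\le N_0\le c_0u$. Otherwise, take $w$ with $2u/(s\varepsilon^2)<w<1$. In a large dimension $N$, place $\lfloor(1-w)N/\bar d\rfloor$ copies of $\Phi$ and $\lfloor wN/b\rfloor$ copies of $\Phi_0$ on disjoint sets of coordinates. This is possible because $\bar d\ge d$. Use the best set of at most $t$ atoms from each copy of $\Phi$, and the best atom from each copy of $\Phi_0$. The number of atoms used is at most
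\[
\big((1-w)(s+u)+ws/2\big)N\le sN .
\]
By the law of large numbers, the captured fraction of the energy converges in probability to a limit that is at least
\[
(1-w)(\rho-u)+w(\rho+3\varepsilon^2/4)>\rho .
\]
So the failure probability tends to zero. The overcompleteness is at most $n/\bar d+wN_0$, and it remains to let $w\downarrow2u/(s\varepsilon^2)$.

\section{Proof of Lemma \ref{lem:absorb}}\label{app:absorb}
Let $A$, $B$, $g$ and a second standard Gaussian vector $g'$ be independent, and put $y=P_Ag$. Then $\E\tr(P_AP_B^\perp)=\E\norm{P_B^\perp y}^2$. We first approximate $y$ by a vector $Y$ that carries little information about $A$. We then construct a copy of $B$ that is independent of $Y$, yet contains most of $A$. The second step is in the spirit of the spread lemma \cite{alwz}, and uses a sequential coupling as in \cite{marton}.

\emph{Step 1.} Let $\sigma^2=\eta/(64K)$ and $Z=y+\sigma g'$. Comparing the conditional law of $Z$ given $y$ with the law of $\sigma g'$ bounds the mutual information:
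\begin{equation}\label{eq:info}
I(A;Z)\le I(y;Z)\le\E\norm y^2/\sigma^2=j/\sigma^2 .
\end{equation}
Let $Y$ be the point nearest to $Z$ in the union of the spaces $\psi_T$ with $T\subseteq[m]$ and $|T|\le2j$, with ties broken in a fixed order. If $|A|\le2j$, then $\norm{Z-Y}\le\norm{Z-y}$, and $Y-y$ lies in the span of at most $4j$ of the first $m$ atoms. Thus
\[
\norm{Y-y}^2\le2\sigma\,\mathrm{Re}\langle g',Y-y\rangle\le2\sigma M(g')\norm{Y-y}.
\]
The event $|A|>2j$ has probability exponentially small in $d$, and $\norm Y\le\norm Z$ always. Therefore
\begin{equation}\label{eq:s1}
\E\norm{Y-y}^2\le4\sigma^2Kj+O(1)=\eta j/16+O(1).
\end{equation}

\emph{Step 2.} Let $q_i=\Prob(i\in A\mid Z,\,A\cap[i-1])$. Using fresh randomness, draw $U_i$ uniformly from $[0,q_i]$ if $i\in A$, and from $(q_i,1]$ otherwise. Conditionally on $Z$, $A\cap[i-1]$ and $U_1,\dots,U_{i-1}$, the variable $U_i$ is uniform on $[0,1]$. Hence $B'=\{i:U_i\le Lp\}$ is an $Lp$-random set independent of $Z$, and so also of $Y$.

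The chain rule gives $I(A;Z)=\sum_i\E\,\kl(q_i,p)$. All these terms are nonnegative, and $\kl(q_i,p)\ge q_i\log(L/e)$ when $q_i>Lp$, by \eqref{eq:elem}. Using \eqref{eq:info} and \eqref{eq:const}, we find
\begin{equation}\label{eq:s2}
\E|A\setminus B'|\le\sum_i\E\big[q_i\mathbf 1\{q_i>Lp\}\big]\le\frac{j}{\sigma^2\log(L/e)}=\delta j,\qquad\delta:=\frac{\eta^2}{2^{14}} .
\end{equation}

\emph{Step 3.} We show that removing $A\setminus B'$ from $A$ changes $y$ only slightly, even though this set depends on $g$. For $R\subseteq A$, let $Q_R=P_A-P_{A\setminus R}$, a projection of rank $|R|$. Define
\[
W=\sum_{R\subseteq A}(\delta/\sqrt2)^{|R|}\,e^{\norm{Q_Rg}^2/4}.
\]
Since $g$ is independent of $A$, \eqref{eq:gauss} gives $\E[W\mid A]\le(1+\delta)^{|A|}$, so $\E\log W\le\delta j$. Simultaneously for all $R\subseteq A$,
\[
\norm{Q_Rg}^2/4\le|R|\log(\sqrt2/\delta)+\log W .
\]
Taking $R=A\setminus B'$, and using \eqref{eq:s2} and $\log v\le\sqrt v$, we get
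\begin{equation}\label{eq:s3}
\E\norm{y-P_{A\cap B'}g}^2\le4\delta j\log(4/\delta)\le8\sqrt\delta\,j=\eta j/16 .
\end{equation}

\emph{Step 4.} Write $\norm X_{L^2}=(\E\norm X^2)^{1/2}$. The pairs $(Y,B)$ and $(Y,B')$ have the same law, and $P_{A\cap B'}g\in\psi_{B'}$. Hence
\[
\norm{P_B^\perp y}_{L^2}\le\norm{y-Y}_{L^2}+\norm{P_{B'}^\perp Y}_{L^2}
\le2\norm{y-Y}_{L^2}+\norm{y-P_{A\cap B'}g}_{L^2}.
\]
By \eqref{eq:s1} and \eqref{eq:s3}, this is at most $\frac34\sqrt{\eta j}+O(1)$, which is less than $\sqrt{\eta j}$ for large $d$.

\section{Proof of Lemma \ref{lem:unused}}\label{app:unused}
The construction resembles the method of containers \cite{bms,st}, in that a small sample from a set determines a region which the set mostly avoids. We generate $B$ one element at a time, with fresh randomness at each step. Having generated $B\cap[i-1]$, let
\[
\pi_i=\Prob(i\in S\mid B\cap[i-1]).
\]
If $\pi_i\ge q$, we put $i$ in $B$ with probability $q/\pi_i$ when $i\in S$, and never when $i\notin S$. If $\pi_i<q$, we put $i$ in $B$ with probability $q$, regardless of $S$. In both cases $\Prob(i\in B\mid B\cap[i-1])=q$, so $B$ is $q$-random.

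Let $D_0=\{i\in[m]:\pi_i<q\}$ and $D=D_0\setminus S$. By construction, $\Prob(i\in B\setminus S)=q\,\Prob(i\in D)$, which gives the first claim. Next, $D_0$ is a function of $B$, and
\[
\Prob(i\in D_0\cap S)=\E[\pi_i\mathbf 1\{\pi_i<q\}]\le q .
\]
Since $D$ is determined by $B$ and $D_0\cap S$, subadditivity of entropy gives $H(D)\le H(B)+H(D_0\cap S)\le2m\,\ent(q)$.

\section{Proof of Lemma \ref{lem:max}}\label{app:max}
Put $a=\norm{P_Sx}^2$ and $f(\zeta)=Q(\zeta P_Sx+P_S^\perp x)$, and let $0<u<1$. The function $\zeta^{-t}f(\zeta)$ is holomorphic for $|\zeta|\ge\sqrt u$, including at infinity. The maximum principle, followed by homogeneity and the choice of $x$, gives
\[
|f(1)|\le u^{-t/2}\max_{|\zeta|=\sqrt u}|f(\zeta)|\le u^{-t/2}(1-a+au)^{\nu/2}|f(1)| .
\]
As $f(1)\ne0$, we have $t\log u\le\nu\log(1-a+au)$. Dividing by $\log u<0$ and letting $u\uparrow1$ yields $t\ge\nu a$.

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}
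Let $v_1,v_2,\dots$ be a basis of the degree $\nu_0$ part of $V$. By the definition of $\nu_0$, the degree $\nu_0+i$ part is spanned by the products $\ell_1^{\alpha_1}\cdots\ell_r^{\alpha_r}v_c$ with $|\alpha|=i$. Order the pairs $(c,\alpha)$ of each degree lexicographically. Call a pair \emph{standard} if its product is not a linear combination of earlier ones. There are exactly $h(\nu_0+i)$ standard pairs with $|\alpha|=i$.

Multiplication by $\ell_l$ preserves the order. So if $(c,\alpha)$ is standard and $\alpha_l\ge1$, then the pair obtained by decreasing $\alpha_l$ by one is also standard. Summing over standard pairs only, we conclude that
\[
(i+1)\,h(\nu_0+i+1)=\sum_{(c,\alpha):\,|\alpha|=i+1}\ \sum_{l=1}^r\alpha_l
\le\sum_{(c,\alpha):\,|\alpha|=i}\ \sum_{l=1}^r(\alpha_l+1)=(i+r)\,h(\nu_0+i).
\]

\begin{thebibliography}{99}
\bibitem{rogers} C.~A. Rogers, ``Covering a sphere with spheres,'' \emph{Mathematika}, vol.~10, 1963.
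\bibitem{wyner} A.~D. Wyner, ``Random packings and coverings of the unit $n$-sphere,'' \emph{Bell Syst. Tech. J.}, vol.~46, 1967.
\bibitem{lapidoth} A.~Lapidoth, ``On the role of mismatch in rate distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
\bibitem{mm} R.~Mulayoff and T.~Michaeli, ``On the minimal overcompleteness allowing universal sparse representation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019; arXiv:1804.04897.
\bibitem{jk} H.~Jeong and Y.-H. Kim, ``Sparse linear representation,'' arXiv:0905.1990, 2009.
\bibitem{vt} R.~Venkataramanan and S.~Tatikonda, ``The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1401.5272.
\bibitem{at} M.~Ak\c{c}akaya and V.~Tarokh, ``Performance bounds on sparse representations using redundant frames,'' arXiv:cs/0703045, 2007.
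\bibitem{nook} Y.~Nakanishi-Ohno, T.~Obuchi, M.~Okada, and Y.~Kabashima, ``Sparse approximation based on a random overcomplete basis,'' arXiv:1510.02189, 2015.
\bibitem{ball} K.~Ball, ``The complex plank problem,'' \emph{Bull. London Math. Soc.}, vol.~33, 2001.
\bibitem{om} O.~Ortega-Moreno, ``The complex plank problem, revisited,'' arXiv:2111.03961, 2021.
\bibitem{gkp} A.~Glazyrin, R.~Karasev, and A.~Polyanskii, ``Covering by planks and avoiding zeros of polynomials,'' arXiv:2112.05382, 2021.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{rz} D.~Russo and J.~Zou, ``How much does your data exploration overfit? Controlling bias via information usage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{rrt} V.~Ramkumar, N.~Raviv, and I.~Tamo, ``Access-redundancy tradeoffs in quantized linear computations,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023.
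\bibitem{ziv} J.~Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{ei} J.~Emsalem and A.~Iarrobino, ``Inverse system of a symbolic power, I,'' \emph{J. Algebra}, vol.~174, 1995.
\bibitem{mac} F.~S. Macaulay, ``Some properties of enumeration in the theory of modular systems,'' \emph{Proc. London Math. Soc.}, vol.~26, 1927.
\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, 2021.
\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.
\bibitem{bms} J.~Balogh, R.~Morris, and W.~Samotij, ``Independent sets in hypergraphs,'' \emph{J. Amer. Math. Soc.}, vol.~28, 2015.
\bibitem{st} D.~Saxton and A.~Thomason, ``Hypergraph containers,'' \emph{Invent. Math.}, vol.~201, 2015.
\end{thebibliography}

\end{document}
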